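# Strategic Risk Aversion Makes Three-Player Cooperation Intractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive quantal response equilibrium (RQRE) has been proposed as a robust and computable substitute for Nash equilibrium in multi-agent reinforcement learning, with cooperation as a leading application. We show that it can make easy games hard. For entropic risk and entropy regularization, computing an RQRE to inverse-polynomial accuracy is PPAD-hard in three-player games in which *all players receive the same payoff*. This holds at every fixed level of rationality and risk aversion, with polynomially bounded payoffs. The risk-neutral problem is solvable in polynomial time. For payoffs in a unit interval, a risk parameter logarithmic in the number of actions suffices.

We then classify the interaction graphs on which zero-sum and coordination polymatrix games stay tractable. The problem is polynomial when the graph is a matching and PPAD-hard on every other graph. The source of hardness is that two agents can hold different pessimistic beliefs about a third. If these beliefs are required to agree, one explicit iteration solves both polymatrix classes on every graph.

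## 1 Introduction

Value iteration in a Markov game repeatedly solves a stage game, and Nash equilibria of general stage games are PPAD-hard to compute (Daskalakis et al., 2009; Chen et al., 2009). There are two established responses. The first restricts the payoffs: approximate equilibria are easy to find when agents share an objective (Monderer and Shapley, 1996) or interact through pairwise zero-sum games (Cai and Daskalakis, 2011). The second changes the solution concept: Mazumdar et al. (2024) show that suitable combinations of risk aversion and bounded rationality give tractable equilibria for arbitrary payoffs.

Gonzales et al. (2026) take the second route. Their algorithm `RQRE-OVI` calls an approximate RQRE solver on each $n$-player stage game, and their main instance combines entropic risk with entropy regularization. They evaluate it on two coordination tasks, Stag Hunt and Overcooked, using fixed-point iteration as the solver. Both tasks have two players. One might expect larger teams to be equally benign, since both routes to tractability appear to apply at once. This suggests the following question:

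> *If a game is easy for risk-neutral agents because of its payoff structure, does it stay easy when the agents become averse to each other's randomness?*

The answer is no as soon as there are three players. A risk-averse agent responds to a pessimistic belief about the others. In a two-player game each agent is the subject of one such belief. With three players an agent is the subject of two, and they may disagree. We show that this disagreement is enough to make influence flow in one direction around a cycle, which a common payoff would otherwise forbid.

**Contributions.**

- **Hardness of cooperation.** RQRE is PPAD-hard in three-player identical-interest games, for every fixed positive rationality and risk parameter (Theorem 1). Consequently, efficient learning with sublinear exploitability regret is impossible even with a common reward and horizon one, unless PPAD has efficient algorithms (Corollary 1).
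- **A dichotomy over interaction graphs.** For both zero-sum and coordination polymatrix games, RQRE is tractable on matchings and PPAD-hard on all other graphs (Theorem 2). In particular, three is the least number of players for which Theorem 1 can hold, unless PPAD is easy.
- **Tractability from shared beliefs.** If all neighbors of an agent use one pessimistic belief about it, both polymatrix classes are tractable on every graph and at all parameter values (Theorem 3).

Appendix A compares these results with earlier work.

## 2 Preliminaries

### 2.1 Risk-Sensitive Quantal Response Equilibrium

Player $i\in[n]$ has an action set $\mathcal A_i$ of size at most $m$ and a payoff $u_i$, extended to distributions by taking expectations. Write $\Phi$ for Shannon entropy, $\operatorname{lse}(\theta)=\log\sum_a e^{\theta_a}$, and $\operatorname{sm}=\nabla\operatorname{lse}$ for the softmax map.

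All players have rationality $\epsilon>0$ and risk aversion $\tau>0$. The entropic stage value of Gonzales et al. (2026, Section 3.1) is

$$
V_i(\pi)=-\frac1\tau\log\sum_{a_{-i}}\pi_{-i}(a_{-i})\,e^{-\tau u_i(\pi_i,a_{-i})}+\frac1\epsilon\Phi(\pi_i),
\tag{1}
$$

where $\pi_{-i}$ is the product of the other players' strategies. Larger $\tau$ means greater risk aversion. The limit $\tau\to0$ gives the logit quantal response model of McKelvey and Palfrey (1995).

**Definition 1 (Approximate RQRE).** The exploitability of player $i$ is
$$\operatorname{gap}_i(\pi)=\max_{\mu}V_i(\mu,\pi_{-i})-V_i(\pi).$$
A profile is a *$\delta$-RQRE* if $\operatorname{gap}_i(\pi)\le\delta$ for every $i$.

The first term of (1) equals $\min_b\{u_i(\pi_i,b)+\operatorname{KL}(b\|\pi_{-i})/\tau\}$. We call the minimizer the *belief* of player $i$:

$$
b_i(\pi)(a_{-i})\ \propto\ \pi_{-i}(a_{-i})\,e^{-\tau u_i(\pi_i,a_{-i})}.
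\tag{2}
$$

### 2.2 Games That Are Easy without Risk

A game has *identical interests* if $u_1=\dots=u_n=u$. In the risk-neutral limit, a best response by player $i$ increases $u(\pi)+\sum_j\Phi(\pi_j)/\epsilon$ by exactly that player's exploitability. If $|u|\le B$, a $\delta$-equilibrium is therefore reached after at most $(2B+n\log m/\epsilon)/\delta$ improving steps.

A *polymatrix game* on a graph $\mathcal G$ has payoffs $u_i(a)=\sum_jA_{ij}(a_i,a_j)$, where $A_{ij}=0$ unless $ij$ is an edge. Let $A$ be the block matrix with blocks $A_{ij}$. The game is a *coordination* game if $A^\top=A$, and is *zero-sum* if $A^\top=-A$. Both classes admit polynomial-time algorithms for risk-neutral equilibria at inverse-polynomial accuracy, on every graph.

Risk-neutral players ignore payoff terms that do not involve their own action. Risk-averse players do not, because such terms change (2). Coordination games and identical-interest games thus need separate treatment here.

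## 3 Hardness of RQRE in Structured Games

**Theorem 1 (Three-player teams).** In three-player identical-interest games, computing a $\delta$-RQRE with $\delta=1/(\epsilon m^3)$ is PPAD-hard in each of the following regimes:

a. $\epsilon$ and $\tau$ are any fixed positive rationals, and payoffs lie in $[-m,0]$.

b. Payoffs lie in $[-1,0]$, and the parameters are part of the input, with $\epsilon\le m$ and $\tau\le7\log m$.

The construction places the players on a cycle. Each player $j$ fears one rare and costly joint action of the other two, and its belief concentrates on that event. On the event, the payoff depends on the actions of $j$ and its predecessor. Player $j$ therefore responds to its predecessor. The predecessor receives the same payoff but fears a different event, so it does not respond in return. Three such one-way links implement an arbitrary circuit with feedback.

**Theorem 2 (Dichotomy over interaction graphs).** Fix a graph $\mathcal G$, positive rationals $\epsilon,\tau$, and either the zero-sum or the coordination class. Consider polymatrix games of that class on $\mathcal G$ with entries in $[-m,m]$.

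a. If every vertex has degree at most one, a $\delta$-RQRE can be computed in time polynomial in the input size and $1/\delta$.

b. Otherwise, computing a $\delta$-RQRE with $\delta=1/(\epsilon m^3)$ is PPAD-hard.

Part b includes the path on three vertices, which has no cycle along which to route feedback. There the loop closes inside the middle player. Some of its actions shift its pessimistic belief about a neighbor, and that belief discourages its other actions.

Appendix B proves Theorems 1 and 2b. Theorem 2a follows from Section 4.

### 3.1 Consequences for Rationality, Risk Preferences, and Learning

Theorem 1a shows that no payoff-independent choice of $(\epsilon,\tau)$ makes (1) tractable for three-player teams, unless PPAD is easy. Theorem 1b gives a barrier for learning with normalized rewards.

**Corollary 1 (No efficient no-regret learning).** Consider three-player Markov games with one state, horizon one, a common reward in $[0,1]$, and parameters as in Theorem 1b. Suppose an algorithm runs for $K$ episodes in time polynomial in $K$ and the input size. Suppose also that, for some fixed $c>0$ and with probability at least $2/3$, it outputs profiles satisfying
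$$\sum_{k=1}^K\max_i\operatorname{gap}_i(\pi^k)\le \operatorname{poly}(m)\,K^{1-c}.$$
Then every problem in PPAD has a randomized polynomial-time algorithm.

*Proof.* Add $1$ to the payoffs in Theorem 1b, which changes no exploitability. For a polynomial $K$, some $\pi^k$ has exploitability at most $m^{-4}\le1/(\epsilon m^3)$. Decode every $\pi^k$ as in Appendix B and check the resulting candidate solutions. ∎

The sum above is the exploitability regret of Gonzales et al. (2026) at horizon one. These games are linear Markov games with $m^3$ indicator features. The barrier applies even when the reward is known.

## 4 Shared Beliefs Restore Tractability

In a polymatrix game the belief (2) is a product distribution. Player $i$'s belief about $j$ is proportional to $\pi_j\exp(-\tau A_{ij}^\top\pi_i)$, and so depends on $i$. We now remove this dependence.

**Definition 2 (Shared-belief equilibrium).** For $q\in\prod_j\Delta(\mathcal A_j)$, set
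$$
\pi_i(q)=\operatorname{sm}\big(\epsilon(Aq)_i\big),\qquad
\Gamma_j(q)\ \propto\ \pi_j(q)\exp\Big(-\tau\sum_iA_{ij}^\top\pi_i(q)\Big).
$$
A *shared-belief equilibrium* is a fixed point of $\Gamma$. The *residual* of $q$ is $\mathcal R(q)=\sum_j\operatorname{KL}(q_j\|\Gamma_j(q))$.

Thus a single adversary distorts player $j$'s strategy, at KL cost, to lower the total payoff of $j$'s neighbors. On a matching this is exactly RQRE. On other graphs it is a different solution concept.

**Algorithm 1 (Damped belief iteration).** Let $B$ bound the absolute entries of $A$.

1. Set $\Lambda=\max\{1,\epsilon nB(1+\tau nB)\}$ and $\eta=1/(2\Lambda^2)$.
2. Let every $q^0_j$ be uniform.
3. Repeat $q^{t+1}=(1-\eta)q^t+\eta\,\Gamma(q^t)$.

**Theorem 3 (Tractability on every graph).** For every graph and all $\epsilon,\tau>0$, the following hold.

a. In a zero-sum polymatrix game, the shared-belief equilibrium is unique and
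$$\mathcal R(q^t)\le2(\epsilon+\tau)n^2B\,(1-\eta/2)^t.$$

b. In a coordination polymatrix game,
$$\sum_{t\ge0}\mathcal R(q^t)\le\frac2\eta\big((\epsilon+2\tau)n^2B+n\log m\big).$$

c. If every vertex has degree at most one, then for every $q$ the profile $\pi(q)$ is an $\epsilon B^2\mathcal R(q)$-RQRE.

In the variables $q$, shared pessimism contributes only the gradient of a concave function. Such a term preserves both monotonicity and the existence of a potential. Appendix C gives the proof.

## 5 Conclusion

Entropic strategic risk aversion preserves the tractability of zero-sum and cooperative stage games for pairs of agents, and destroys it for three. For polymatrix games, requiring agreement among pessimistic beliefs restores it.

Our lower bounds use inverse-polynomial accuracy, and a product of rationality and payoff range that grows with $m$. We do not determine whether the logarithmic risk parameter in Theorem 1b can be replaced by a constant. The positive results concern stage games only, since risk-adjusted continuation values need not remain identical or zero-sum.

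## References

- Y. Babichenko and A. Rubinstein. Settling the complexity of Nash equilibrium in congestion games. *STOC*, 2021.
- T. Başar. An equilibrium theory for multiperson decision making with multiple probabilistic models. *IEEE Transactions on Automatic Control*, 1985.
- Y. Cai and C. Daskalakis. On minmax theorems for multiplayer games. *SODA*, 2011.
- X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 2009.
- C. Daskalakis, P. Goldberg, and C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 2009.
- A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022. arXiv:2209.15149.
- A. Fiat and C. Papadimitriou. When the players are not expectation maximizers. *SAGT*, 2010.
- B. Gangwani and A. Sinha. Data-driven games with coherent risk measures. arXiv:2605.19302, 2026.
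- J. Gonzales, M. Horwitz, E. Mazumdar, and L. J. Ratliff. Strategically robust multi-agent reinforcement learning with linear function approximation. arXiv:2603.09208, 2026.
- J. Hofbauer and W. Sandholm. On the global convergence of stochastic fictitious play. *Econometrica*, 2002.
- J. Hofbauer and W. Sandholm. Stable games and their dynamics. *Journal of Economic Theory*, 2009.
- M. Horwitz, J. Gonzales, E. Mazumdar, and L. J. Ratliff. Structure from strategic interaction & uncertainty: Risk sensitive games for robust preference learning. arXiv:2605.09946, 2026.
- S. Leonardos, G. Piliouras, and K. Spendlove. Exploration-exploitation in multi-agent competition: Convergence with bounded rationality. *NeurIPS*, 2021.
- E. Mazumdar, K. Panaganti, and L. Shi. Tractable equilibrium computation in Markov games through risk aversion. arXiv:2406.14156, 2024.
- R. McKelvey and T. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 1995.
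- J. McMahan, G. Artiglio, and Q. Xie. Roping in uncertainty: Robustness and regularization in Markov games. *ICML*, 2024.
- D. Monderer and L. Shapley. Potential games. *Games and Economic Behavior*, 1996.
- C. Papadimitriou and B. Peng. Public goods games in directed networks. *EC*, 2021.
- C. Qu, Y. Zhang, N. Lanzetti, and E. Mazumdar. Training generalizable collaborative agents via strategic risk aversion. arXiv:2602.21515, 2026.
- Y. Zhang and E. Mazumdar. Provably convergent actor-critic for MARL through risk-aversion. arXiv:2602.12386, 2026.

## Appendix A: Extended Discussion & Related Work

**Tractability through risk aversion.** Mazumdar et al. (2024) introduce the equilibrium concept and its formulation with one adversary per player. Zhang and Mazumdar (2026) weaken their sufficient conditions, with explicit payoff-independent criteria for KL risk with log-barrier regularization and for reverse-KL risk with entropy regularization. These are different pairings from (1), so there is no conflict with our lower bounds. Horwitz et al. (2026) obtain monotonicity in two-player constant-sum games when regularization dominates a risk-distortion term, with risk applied separately to each own action. Qu et al. (2026) study the benefits of strategic risk aversion for collaboration.

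**Structured games.** Finding a risk-neutral equilibrium of an identical-interest game lies in PPAD ∩ PLS even at exponentially small accuracy (see Babichenko and Rubinstein, 2021). Zero-sum polymatrix games are tractable (Cai and Daskalakis, 2011) and have a unique logit equilibrium (Leonardos et al., 2021). Cai and Daskalakis obtain PPAD-hardness by combining zero-sum and coordination edges. Theorem 2 needs only one edge type and two edges.

**Hardness under risk and robustness.** Fiat and Papadimriotitou's line of work on non-expectation valuations shows that deciding equilibrium existence can be hard (Fiat and Papadimitriou, 2010). Gangwani and Sinha (2026) prove PPAD-completeness for classes of coherent-risk games that contain arbitrary normal-form games. The closest result in spirit is that of McMahan et al. (2024), where reward uncertainty makes robust zero-sum games PPAD-hard. In our instances the payoffs are known, the agents have identical preference parameters, and the only uncertainty is the other agents' randomization. We know of no earlier hardness result for RQRE in identical-interest or zero-sum polymatrix games.

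**Ideas we use.** A team whose members hold different probabilistic models behaves like a nonzero-sum game (Başar, 1985). Here the differing beliefs are endogenous, and the main task is to force them in *every* approximate equilibrium. The intermediate problem in Lemma 2 is a relative of the threshold games of Papadimitriou and Peng (2021). Algorithm 1 is constant-step smooth fictitious play in belief variables, and its Lyapunov functions follow Hofbauer and Sandholm (2002, 2009).

## Appendix B: Hardness Proofs

### B.1 Proof Roadmap

Lemma 1 shows that an approximate RQRE is close to the logit responses to the players' beliefs. Lemma 2 gives a PPAD-hard problem in which variables inhibit each other. Lemma 3 shows that three layers of logit responses solve that problem. Each reduction then locates the beliefs and derives the three layer equations.

Throughout, $N$ is the size of the instance in Lemma 2, and asymptotics refer to $N\to\infty$. All estimates are uniform over instances, coordinates, and approximate equilibria. When $\epsilon$ and $\tau$ are fixed, constants may depend on them. The *logit* of an action is $\epsilon$ times its expected payoff under the player's belief.

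### B.2 Technical Lemmas

We use the identity
$$
\langle\theta,\mu\rangle+\Phi(\mu)=\operatorname{lse}(\theta)-\operatorname{KL}(\mu\|\operatorname{sm}\theta).
\tag{3}
$$

**Lemma 1 (Exploitability and logit responses).** Fix $\pi$ and $i$. For $\nu\in\Delta(\mathcal A_i)$, put
$$\nu^+=\operatorname{sm}\big(\epsilon u_i(\cdot,b_i(\nu,\pi_{-i}))\big).$$
Player $i$ has a unique best response $\beta_i$ to $\pi_{-i}$. It satisfies $\beta_i=\beta_i^+$, and
$$
\operatorname{KL}(\pi_i\|\beta_i)\le\epsilon\operatorname{gap}_i(\pi)\le\operatorname{KL}(\pi_i\|\pi_i^+).
$$

*Proof.* The first term of (1) is concave in the player's own strategy. Its gradient at $\nu$ is $u_i(\cdot,b_i(\nu,\pi_{-i}))$. The tangent inequality and (3) give, for all $\mu,\nu$,
$$
\epsilon\big[V_i(\mu,\pi_{-i})-V_i(\nu,\pi_{-i})\big]\le\operatorname{KL}(\nu\|\nu^+)-\operatorname{KL}(\mu\|\nu^+).
$$
By Brouwer's theorem some $\nu$ satisfies $\nu=\nu^+$. For this $\nu$, the display proves unique optimality and the left inequality. Taking $\nu=\pi_i$ proves the right inequality. ∎

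By Pinsker's inequality, a $\delta$-RQRE with $\delta=1/(\epsilon m^3)$ therefore satisfies
$$
\|\pi_i-\beta_i\|_1\le\sqrt2\,m^{-3/2}.
\tag{4}
$$

Call a nonnegative number *high* if it is at least $1/2$, and *low* if it is at most $10^{-4}$.

**Lemma 2 (Mutual inhibition).** The following problem is PPAD-hard. Given $W\in\{0,30,1000\}^{N\times N}$ with at most two nonzero entries per row, find $z\ge0$ such that, for every $v$,
$$
(Wz)_v\le0.3\ \Rightarrow\ z_v\text{ is high},\qquad
(Wz)_v\ge10\ \Rightarrow\ z_v\text{ is low}.
\tag{5}
$$

*Proof.* We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). In that problem each node is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ subject to two gate types:

- NOR has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if either input is $1$.
- PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

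Introduce one variable per node. Decode high as $1$, low as $0$, and anything else as $\bot$.

For a NOR gate with inputs $u,v$ and output $w$, set $W_{wu}=W_{wv}=30$. Two low inputs give $(Wz)_w\le0.006$, and one high input gives $(Wz)_w\ge15$. So the gate is satisfied.

For a PURIFY gate with input $u$ and outputs $v,w$, add variables $v',w'$ and set
$$W_{v'u}=W_{vv'}=W_{ww'}=30,\qquad W_{w'u}=1000.$$
A low input makes $v',w'$ high and hence $v,w$ low. A high input does the reverse. For an arbitrary input, $z_u\le0.01$ makes $v'$ high and $v$ low, while $z_u\ge0.01$ makes $w'$ low and $w$ high. ∎

By adding isolated variables, we may assume that $N$ exceeds any given constant.

**Lemma 3 (Three layers).** Suppose $z^1,z^2,z^3\in\mathbb R_{\ge0}^N$ satisfy
$$
z^2_v=e^{-\gamma(Wz^1)_v}+o(1),\qquad z^3_v=f(z_v^2)+o(1),\qquad z^1_v=\tilde f(z_v^3)+o(1).
$$
Here each of $f,\tilde f$ is either $t\mapsto e^{-30\gamma t}$ or $t\mapsto\exp(-e^{20t}/100)$. The occurrences of $\gamma$ may differ, and each lies in $[1-o(1),2+o(1)]$. Then $z^1$ satisfies (5) for large $N$.

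*Proof.* We have $e^{-0.6}>0.54$ and $e^{-10}<5\cdot10^{-5}$. Hence $z^2_v$ is high if $(Wz^1)_v\le0.3$, and low if $(Wz^1)_v\ge10$. Both $f$ and $\tilde f$ exceed $0.98$ on low arguments and are below $10^{-6}$ on high arguments. The last two layers thus exchange high and low twice. ∎

### B.3 Proof of Theorem 1

**The game.** Index the players modulo $3$ and put $M=N^4$. Each player has:

- $M$ *dummy* actions;
- one *decoy* action $d$;
- $N$ *gate* actions, indexed by $[N]$;
- $N$ *idle* actions.

Gate and idle actions are called *active*. Thus $m=M+2N+1$.

Let $W^{(2)}=W$ and $W^{(3)}=W^{(1)}=30I$. If $v$ is a gate of player $j$ and $w$ is a gate of player $j-1$, set $C_j(v,w)=2NW^{(j)}_{vw}/\epsilon$. Set $C_j=0$ on all other pairs. Define two events that depend only on $a_{-j}$:
$$
\mathcal T_j=\{a_{j-1}\text{ is active and }a_{j+1}=d\},\qquad
\mathcal O_j=\{a_{j-1}\text{ and }a_{j+1}\text{ are dummies}\}.
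$$
With $L=\lceil3\log M\rceil/\tau$, the common payoff is
$$
u(a)=-\sum_{j=1}^3\mathbf 1[\mathcal T_j]\,\big(L+C_j(a_j,a_{j-1})\big).
$$

The events $\mathcal T_j$ are pairwise disjoint, since any two would require some action to be both active and the decoy. Hence $-B\le u\le0$ with $B=L+2000N/\epsilon$.

In regime a, $B=O(N)$, so $B\le m$ for large $N$. In regime b, choose $\tau=2\lceil3\log M\rceil$ and $\epsilon=4000N$. Then $B=1$, and the stated parameter bounds hold for large $N$. In both regimes,
$$
(\epsilon+\tau)B=O(N),\qquad e^{\tau L}\ge M^3.
\tag{6}
$$

The definition gives three facts:

- (i) A dummy action of player $j$ pays $-L\mathbf 1[\mathcal T_j]$, and no action of $j$ pays more.
- (ii) On $\mathcal T_j$, the payoff is $-L-C_j(a_j,a_{j-1})$.
- (iii) On $\mathcal O_j$, the payoff is $0$.

Let $\pi$ be a $\delta$-RQRE, let $\beta_j$ be the best responses, and write $b_j=b_j(\beta_j,\pi_{-j})$. By Lemma 1, $\beta_j$ is the logit response to $b_j$. By (4), $\|\pi_j-\beta_j\|_1=o(1/M)$.

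**Step 1: Play concentrates on dummies.** By (i), no action has greater $\beta_j$-probability than a dummy. Every action therefore has probability at most $1/M$. The non-dummy actions have total mass $O(N^{-3})$ under both $\beta_j$ and $\pi_j$.

By (i) and (6), $\tau u(\beta_j,a_{-j})=-\tau L\mathbf 1[\mathcal T_j]+O(N^{-2})$. Substituting in (2) gives
$$
b_j(a_{-j})=(1+o(1))\,\frac{\pi_{-j}(a_{-j})\,e^{\tau L\mathbf 1[\mathcal T_j]}}{\kappa_j},
\qquad
\kappa_j=\mathbb E_{\pi_{-j}}e^{\tau L\mathbf 1[\mathcal T_j]}\ge1.
\tag{7}
$$

**Step 2: Idle actions and decoys are played.** By (7), the complement of $\mathcal O_j\cup\mathcal T_j$ has $b_j$-mass $O(N^{-3})$. On $\mathcal O_j\cup\mathcal T_j$, facts (ii) and (iii) show that dummy, idle, and decoy actions pay the same. Their logits thus differ by $O(\epsilon BN^{-3})=o(1)$. Each of these actions has probability $(1+o(1))/M$ under $\beta_j$, and hence under $\pi_j$.

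**Step 3: Beliefs concentrate on different events.** Step 2 gives $\pi_{-j}(\mathcal T_j)\ge(1-o(1))N/M^2$. By (6), $\kappa_j\ge(1-o(1))NM$. By (7),
$$b_j(\mathcal T_j)=1-O(N^{-5}).$$

**Step 4: The layer equations.** For each gate $v$, put $z^j_v=M\pi_j(v)$, which lies in $[0,1+o(1)]$. Set
$$\gamma_j=\frac{2N}{M\,\pi_{j-1}(\text{active})}.$$
Steps 1 and 2 give $\gamma_j\in[1-o(1),2+o(1)]$.

By (7), conditional on $\mathcal T_j$, the belief $b_j$ assigns probability $(1+o(1))\gamma_jz^{j-1}_w/(2N)$ to gate $w$ of player $j-1$. By Step 3 and (6), the complement of $\mathcal T_j$ contributes $o(1)$ to any logit. By (ii), the logit of gate $v$ minus that of a dummy is therefore
$$-(1+o(1))\,\gamma_j\,(W^{(j)}z^{j-1})_v+o(1).$$
The row sums of $W^{(j)}$ are bounded, so
$$z^j_v=\exp\big(-\gamma_j(W^{(j)}z^{j-1})_v\big)+o(1).$$

Lemma 3 shows that $z^1$ solves (5). Constructing the game and reading off $z^1$ take polynomial time. ∎

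### B.4 Proof of Theorem 2b

Choose a vertex $0$ with two neighbors $1,2$. Give every other player a single action, and set all edge matrices other than those of $01$ and $02$ to zero. Let $s=+1$ for coordination games and $s=-1$ for zero-sum games. Put $D=N^3$.

**The game.** The action sets are as follows.

- Player $0$ has $D^4$ dummies, one decoy $d$, and a set $X$ consisting of $N$ gates $x_v$ and $N$ idle actions. It also has $N$ blocks $Y_v$, each consisting of $D^2$ identical actions.
- Player $1$ has $D$ dummies and $N$ gates $g_v$.
- Player $2$ has $D^3$ dummies and $N$ further actions $r_v$.

Thus $m=(1+o(1))D^4$. Define nonnegative matrices $F,G$ on $\mathcal A_0\times\mathcal A_1$ and $P$ on $\mathcal A_0\times\mathcal A_2$ by
$$
F(x_w,g_v)=\frac{2NW_{vw}}\epsilon,\qquad
G(y,g_v)=\frac{30D}\epsilon\quad(y\in Y_v),
$$
$$
P(y,r_v)=\frac{20D^2}\tau\quad(y\in Y_v),\qquad
P(x_v,r_v)=\frac{D^3}{100\epsilon},
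$$
with all other entries zero. Let $\chi(a_0)=\mathbf 1[a_0\in X]-\mathbf 1[a_0=d]$ and $L=\lceil10\log D\rceil/\tau$. Set
$$
A_{01}=-s(L\chi+F)-G,\qquad A_{02}=sL\chi-P,\qquad A_{i0}=sA_{0i}^\top.
$$
The game belongs to the required class. Its entries are $O(D^3)$, hence at most $m$ in absolute value for large $N$. The payoffs are
$$
u_0=-sF-G-P,\qquad u_1=-L\chi-F-sG,\qquad u_2=L\chi-sP.
$$

Let $\pi$ be a $\delta$-RQRE, and define $\beta_i$ and $b_i$ as in Appendix B.3. By (4), $\|\pi_i-\beta_i\|_1=O(D^{-6})$. Since $u_0$ is additive across the two edges, $b_0=p_1\otimes p_2$, where
$$
p_1(a)\propto\pi_1(a)\,e^{\tau(sF+G)(\beta_0,a)},\qquad
p_2(a)\propto\pi_2(a)\,e^{\tau P(\beta_0,a)}.
\tag{8}
$$

**Step 1: Initial bounds for player 0.** Its dummy, idle, and decoy actions always pay zero. They have a common $\beta_0$-probability $\xi\le D^{-4}$. Actions in $Y_v$ pay at most zero, so each has probability at most $\xi$, and $\beta_0(Y_v)\le D^{-2}$.

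Every action outside $X$ thus has probability at most that of an idle action. So $X$ contains a most likely action. This gives $\beta_0(X)\ge1/m$ and $\pi_0(X)\ge1/(2m)$.

**Step 2: Player 1 believes in $X$.** For $a\in X$ we have $u_1(\beta_1,a)\le-L$. For $a\notin X$ we claim $u_1(\beta_1,a)\ge-30/\epsilon$. If $s=-1$, this is immediate. If $s=+1$, dummies are weakly dominant for player 1. Then $\beta_1(g_v)\le1/D$ and $G(a,\beta_1)\le30/\epsilon$, which proves the claim.

By (2) and Step 1,
$$b_1(X^c)\le2m\,e^{30\tau/\epsilon}e^{-\tau L}=O(D^{-6}).$$
The logit of $g_v$ minus that of a dummy is therefore $-\epsilon F(b_1,g_v)+o(1)$, which is at most $o(1)$. Under both $\beta_1$ and $\pi_1$, each dummy has probability $(1+o(1))/D$, and each gate has probability at most $(1+o(1))/D$.

It follows that $F(a,\beta_1)=O(N^2/D)=o(1)$ for all $a$. Applying (2) again,
$$
b_1(x_w)=(1+o(1))\,\frac{\pi_0(x_w)}{\pi_0(X)}.
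\tag{9}
$$

**Step 3: Player 0's belief about player 1 is accurate.** By Step 1, $G(\beta_0,g_v)=O(1/D)$. We also have $sF(\beta_0,g_v)\le o(1)$. For $s=-1$ this follows from $F\ge0$. For $s=+1$, all of player 0's payoffs are nonpositive, so $\beta_0(x_w)\le\xi$ and $F(\beta_0,g_v)=O(N/D^4)$.

In (8), the exponent for $p_1$ is thus zero on dummies and at most $o(1)$ on gates. Step 2 gives $p_1(g_v)=O(1/D)$, and so
$$
F(x_w,p_1)=O(N^2/D)=o(1).
\tag{10}
$$
Every action of player 0 now has logit at most $o(1)$, and hence probability at most $(1+o(1))\xi$. Consequently $\xi=(1+o(1))D^{-4}$.

For either sign, this gives $F(\beta_0,g_v)=o(1)$. Returning to (8),
$$
p_1(g_v)=(1+o(1))\,\pi_1(g_v).
\tag{11}
$$

**Step 4: Player 2 believes in the decoy.** We have $u_2(\beta_2,d)=-L$. For $a\ne d$ we have $u_2(\beta_2,a)\ge-O(1)$. This is immediate for $s=-1$. For $s=+1$, dummies are weakly dominant, so $\beta_2(r_v)\le D^{-3}$ and $P(a,\beta_2)=O(1)$.

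By Step 3, $\pi_0(d)=(1+o(1))D^{-4}$. Therefore $b_2(d)=1-O(D^{-6})$. Since $P(d,\cdot)=0$ and $P=O(D^3)$, all of player 2's logits agree up to $o(1)$. Hence
$$
\pi_2(r_v)=(1+o(1))D^{-3}.
\tag{12}
$$

**Step 5: The layer equations.** Put
$$z^1_v=D^4\pi_0(x_v),\qquad z^2_v=D\,\pi_1(g_v),\qquad z^3_v=D^2\pi_0(Y_v).$$
These lie in $[0,1+o(1)]$, and replacing $\pi$ by $\beta$ changes them by $o(1)$.

Let $\gamma=2N/(D^4\pi_0(X))$. By Step 3, $\gamma\in[1-o(1),2+o(1)]$. The logit computed in Step 2, together with (9), gives
$$z^2_v=e^{-\gamma(Wz^1)_v}+o(1).$$

Next, $\tau P(\beta_0,r_v)=20z^3_v+o(1)$, because the contribution of $x_v$ is $O(1/D)$. The normalizer of $p_2$ in (8) is $1+O(N/D^3)$. By (12),
$$
p_2(r_v)=(1+o(1))\,D^{-3}e^{20z^3_v}.
\tag{13}
$$

By (11) and (13), each action in $Y_v$ has logit
$$-30D\,p_1(g_v)-20(\epsilon/\tau)D^2p_2(r_v)=-30z^2_v+o(1).$$
By (10) and (13), the action $x_v$ has logit $-e^{20z_v^3}/100+o(1)$. Player 0's dummies have logit zero and probability $(1+o(1))D^{-4}$. Therefore
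$$
z^3_v=e^{-30z^2_v}+o(1),\qquad z^1_v=\exp\big(-e^{20z^3_v}/100\big)+o(1).
$$

Lemma 3 shows that $z^1$ solves (5). The construction and the decoding take polynomial time. ∎

## Appendix C: Proofs for Shared Beliefs

### C.1 Proof of Theorem 3

Pinsker's inequality and Hoeffding's lemma give
$$
\tfrac12\|\operatorname{sm}\theta-\operatorname{sm}\theta'\|_1^2
\le\operatorname{KL}(\operatorname{sm}\theta\|\operatorname{sm}\theta')
=\operatorname{lse}\theta'-\operatorname{lse}\theta-\langle\operatorname{sm}\theta,\theta'-\theta\rangle
\le\tfrac12\|\theta-\theta'\|_\infty^2.
\tag{14}
$$

On block vectors, use the norm $\|x\|^2=\sum_j\|x_j\|_1^2$ and its dual $\|x\|_*^2=\sum_j\|x_j\|_\infty^2$. Apply softmax blockwise, and sum $\operatorname{lse}$, $\Phi$, and KL over blocks. Define
$$
\Omega(q)=\tfrac1\epsilon\operatorname{lse}(\epsilon Aq),\qquad h(q)=\epsilon Aq-\tau\nabla\Omega(q).
$$
The function $\Omega$ is convex, and $\nabla\Omega(q)=A^\top\pi(q)$. Hence $\Gamma(q)=\operatorname{sm}(h(q))$.

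Both $A$ and $A^\top$ have operator norm at most $nB$ from $\|\cdot\|$ to $\|\cdot\|_*$. By (14), $h$ is $\Lambda$-Lipschitz.

Consider one step $q'=q+\eta x$, where $x=\Gamma(q)-q$. Pinsker's inequality gives $\|x\|^2\le2\mathcal R(q)$.

**Part a.** If $A^\top=-A$, convexity of $\Omega$ gives
$$
\langle h(p)-h(q),p-q\rangle\le0\qquad\text{for all }p,q.
\tag{15}
$$
A fixed point exists by Brouwer's theorem. For two fixed points, the left side of (15) equals $\operatorname{KL}(p\|q)+\operatorname{KL}(q\|p)$, so they coincide.

Let $e=h(q')-h(q)$. By (3) and (14),
$$
\begin{aligned}
\mathcal R(q')&=\operatorname{lse}(h(q)+e)-\langle h(q)+e,q'\rangle-\Phi(q')\\
&\le\operatorname{KL}(q'\|\Gamma(q))+\langle e,\Gamma(q)-q'\rangle+\tfrac12\|e\|_*^2.
\end{aligned}
$$
The first term is at most $(1-\eta)\mathcal R(q)$ by convexity of KL. The second equals $(1-\eta)\langle e,x\rangle$, which is nonpositive by (15). The third is at most $\Lambda^2\eta^2\mathcal R(q)=\eta\mathcal R(q)/2$. Thus $\mathcal R(q')\le(1-\eta/2)\mathcal R(q)$.

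The entries of $h$ are at most $(\epsilon+\tau)nB$ in absolute value. Since $q^0$ is uniform, $\mathcal R(q^0)\le2(\epsilon+\tau)n^2B$.

**Part b.** If $A^\top=A$, then $h$ is the gradient of $\frac\epsilon2q^\top Aq-\tau\Omega(q)$. Put
$$\Psi(q)=\tfrac\epsilon2q^\top Aq-\tau\Omega(q)+\Phi(q).$$
The Lipschitz bound on $h$, concavity of $\Phi$, and (3) give
$$
\begin{aligned}
\Psi(q')-\Psi(q)&\ge\eta\big[\langle h(q),x\rangle+\Phi(\Gamma(q))-\Phi(q)\big]-\tfrac12\Lambda\eta^2\|x\|^2\\
&\ge(\eta-\Lambda\eta^2)\mathcal R(q)\ \ge\ \tfrac\eta2\mathcal R(q).
\end{aligned}
$$
The range of $\Psi$ has length at most $(\epsilon+2\tau)n^2B+n\log m$. Summing over steps proves the claim.

**Part c.** An isolated player is uniform under $\pi(q)$ and has zero exploitability. If $ij$ is an edge of a matching, then $\Gamma_j(q)$ is the $j$-marginal of $b_i(\pi(q))$. In the notation of Lemma 1,
$$\pi_i=\operatorname{sm}(\epsilon A_{ij}q_j),\qquad \pi_i^+=\operatorname{sm}(\epsilon A_{ij}\Gamma_j(q)).$$
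Lemma 1, (14), and Pinsker's inequality give
$$
\operatorname{gap}_i(\pi(q))\le\tfrac12\epsilon B^2\|q_j-\Gamma_j(q)\|_1^2\le\epsilon B^2\mathcal R(q).\qquad∎
$$

### C.2 Proof of Theorem 2a

Take $B=m$. By Theorem 3a or 3b, some iterate within $\operatorname{poly}(m,1/\delta)$ steps has $\epsilon B^2\mathcal R(q^t)\le\delta/2$. Theorem 3c converts it to a $\delta/2$-RQRE.

It remains to account for finite precision. Every coordinate of $q^t$, $\Gamma(q^t)$, and $\pi(q^t)$ is at least $e^{-2(\epsilon+\tau)nB}/m$. Where all coordinates are at least half this bound, the maps $\Gamma$, $\pi$, $\mathcal R$, $\Psi$, and the exploitabilities have Lipschitz constants at most $\exp(\operatorname{poly}(m))$. Working with polynomially many bits therefore changes each one-step inequality, and the final exploitability, by an exponentially small amount. The remaining $\delta/2$ absorbs these errors. ∎
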